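# A Short Proof of the Asymptotic Optimality of Model Averaging for Misspecified Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Yu, Zou, and Liang (2016) proved that weights minimizing a penalized likelihood criterion are asymptotically optimal in Kullback–Leibler loss for a fixed set of canonical generalized linear models. Besides regularity conditions, they assume that the tuning parameter is $O(n^{1/2})$ and that the smallest limiting loss grows faster than $n^{1/2}$. We give a short, self-contained proof under the same hypotheses. It uses no uniform approximation over the weights: an identity and one supporting hyperplane reduce the theorem to bounding two scalars per model. The argument also yields their theorems on diverging dimension, model screening, and mixed-effects models under the original conditions. In the diverging-dimension theorem, the number of candidate models may grow without restriction, provided the conditions hold uniformly over the models.

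**KEYWORDS:** Asymptotic optimality; Convexity; Kullback–Leibler loss; Misspecification; Supporting hyperplane

## 1. Introduction

Model averaging predicts with a weighted combination of fitted models. A rule for choosing the weights is asymptotically optimal if its loss, divided by the smallest loss that any weights could attain, tends to one in probability. Hansen (2007) and Wan, Zhang, and Zou (2010) proved results of this kind for least squares. Zhang, Yu, Zou, and Liang (2016), hereafter ZYZL, proved one for misspecified generalized linear models (GLMs) under the Kullback–Leibler (KL) loss. Their Theorem 1 is the subject of this article.

The theory has since grown in several directions. Examples are missing covariates (Liu and Zheng 2017), high-dimensional GLMs with relaxed weights (Ando and Li 2017), cross-validation with general losses (Yu, Zhang, and Liang 2024), and finite-sample bounds for averages of Lasso estimators (Yu, Li, and Zhang 2026). The last two works use equicontinuity or exponential moment assumptions that ZYZL do not make. For ZYZL's theorem under its own hypotheses, the simplest earlier proof that we know is the original one. It shows that the criterion and the loss are each close to a limiting loss, in relative error and uniformly over the weights. It then refers to the proof of Theorem 1′ of Wan, Zhang, and Zou (2010) to pass from these approximations to optimality.

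We show that both approximations, and the passage from them, can be omitted. Only two facts are needed: the excess loss of the selected weights is small, and the smallest attainable loss is large.

For the first fact, the criterion differs from the loss by an affine function of the weights, which takes its extreme values at the individual models. This observation is standard in convex aggregation. See Juditsky and Nemirovski (2000) and, closest to our setting, Rigollet (2012, Section 3.3), who treats exponential families with nonrandom candidates. Bellec (2018) and Peng (2026) give excess loss bounds for affine estimators fitted to the same data under squared loss.

For the second fact, we take the tangent hyperplane of the loss at the best average of the *limiting* fits. Every limiting fit lies on the side where the tangent function is at least the best limiting loss. Hence no average of the *estimated* fits can improve on that loss by more than the largest estimation error in one fixed direction. The tool is the usual first-order condition for a convex minimum (Boyd and Vandenberghe 2004, Section 4.2.3). Our contribution is to use it in place of the uniform approximations, which we have not seen done in this literature.

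Section 2 sets up the estimator and the criterion, and Section 3 states the optimality theorems. Sections 4 and 5 treat model screening and generalized linear mixed-effects models (GLMMs). Section 6 concludes. The Appendices contain the conditions and the proofs, with the whole proof of the main theorem in Appendix A2. No result of the articles cited above is used in the proofs.

## 2. The Model Averaging Estimator and Its Weights

Let $y_1,\ldots,y_n$ be independent with densities

$$f(y_i\mid\theta_i,\phi)=\exp\left\{\frac{y_i\theta_i-b(\theta_i)}{\phi}+c(y_i,\phi)\right\},\tag{1}$$

where $\phi>0$ is a known constant. As usual, the canonical parameters range over an open interval, on which the cumulant function $b$ is smooth and convex. Let $\boldsymbol\theta_0$ be the true parameter vector, $\boldsymbol\mu=E(\mathbf y)$, and $\boldsymbol\epsilon=\mathbf y-\boldsymbol\mu$. Write $B(\boldsymbol\theta)=\sum_i b(\theta_i)$, and let $b'(\boldsymbol\theta)$ be the vector with entries $b'(\theta_i)$. Twice the KL divergence from the truth is the convex function

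$$L(\boldsymbol\theta)=2\phi^{-1}\{B(\boldsymbol\theta)-B(\boldsymbol\theta_0)-\boldsymbol\mu^{\mathrm T}(\boldsymbol\theta-\boldsymbol\theta_0)\}.\tag{2}$$

The design $\mathbf X$ is a nonrandom $n\times k$ matrix of rank $k$ with rows $\mathbf X_i^{\mathrm T}$. The $s$th of $S$ candidate models is $\boldsymbol\theta=\mathbf X\boldsymbol\beta$, with all but $k_s$ specified coordinates of $\boldsymbol\beta$ set to zero. Within this model, let $\widehat{\boldsymbol\beta}_{(s)}$ maximize the likelihood and let the quasi-true value $\boldsymbol\beta^*_{(s)}$ minimize $L(\mathbf X\boldsymbol\beta)$. As in ZYZL, both are taken to exist. Put $\widehat{\boldsymbol\theta}_{(s)}=\mathbf X\widehat{\boldsymbol\beta}_{(s)}$ and $\boldsymbol\theta^*_{(s)}=\mathbf X\boldsymbol\beta^*_{(s)}$.

For $\mathbf w$ in the simplex $\mathcal W=\{\mathbf w\in[0,1]^S:\sum_s w_s=1\}$, the model averaging estimator is $\widehat{\boldsymbol\theta}(\mathbf w)=\sum_s w_s\widehat{\boldsymbol\theta}_{(s)}$. The averages $\boldsymbol\theta^*(\mathbf w)$, $\widehat{\boldsymbol\beta}(\mathbf w)$, and $\boldsymbol\beta^*(\mathbf w)$ are defined in the same way. The loss and the smallest limiting loss are

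$$\mathrm{KL}(\mathbf w)=L\{\widehat{\boldsymbol\theta}(\mathbf w)\},\qquad \xi_n=\inf_{\mathbf w\in\mathcal W}L\{\boldsymbol\theta^*(\mathbf w)\}.\tag{3}$$

### 2.1. The Weight Choice Criterion

ZYZL select a minimizer $\widehat{\mathbf w}$ over $\mathcal W$ of

$$\mathcal G(\mathbf w)=2\phi^{-1}\left[B\{\widehat{\boldsymbol\theta}(\mathbf w)\}-\mathbf y^{\mathrm T}\widehat{\boldsymbol\theta}(\mathbf w)\right]+\sum_{s=1}^S w_s\pi_s,\tag{4}$$

where $\pi_s=\lambda_nk_s$. The tuning parameters $\lambda_n=2$ and $\lambda_n=\log n$ give the penalties of AIC and BIC.

## 3. Asymptotic Optimality

First let $k$ and $S$ be fixed. ZYZL assume that, for each $s$,

$$\widehat{\boldsymbol\beta}_{(s)}-\boldsymbol\beta^*_{(s)}=O_p(n^{-1/2}),\tag{5}$$

which is the usual rate under misspecification (White 1982). Their other conditions are listed in Appendix A1 with the original numbering. Conditions C.1 and C.2 are growth bounds, and Condition C.3 says that $\xi_n/n^{1/2}\to\infty$.

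**Theorem 1** (ZYZL, Theorem 1). *Let $k$ and $S$ be fixed. Suppose that (5) and Conditions C.1–C.3 hold and that $\lambda_n=O(n^{1/2})$. Then, as $n\to\infty$,*

$$\frac{\mathrm{KL}(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)}\to1\quad\text{in probability.}\tag{6}$$

*Remark 1.* The proof shows that the ratio in (6) is $1+O_p(n^{1/2}/\xi_n)$. It also uses less than is assumed. Condition C.1 bounds a gradient along a family of random segments indexed by $\mathbf w$, whereas we need the bound at one nonrandom point.

*Remark 2.* Our proof shares with ZYZL's the estimate $\boldsymbol\epsilon^{\mathrm T}\widehat{\boldsymbol\theta}_{(s)}=O_p(n^{1/2})$. It has no counterpart of their uniform Taylor expansion, of the uniform approximations in their Equations (A.4), (A.5), (A.8), and (A.9), or of the step taken from Wan, Zhang, and Zou (2010). In particular, $\mathrm{KL}(\mathbf w)$ is never compared with the limiting loss function $L\{\boldsymbol\theta^*(\mathbf w)\}$, only with the number $\xi_n$.

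Now let $k$ grow with $n$. The rate (5) is then replaced by a local curvature condition, and $\xi_n$ must grow faster than $kn^{1/2}$.

**Theorem 2.** *Suppose that Conditions C.2 and C.4–C.6 hold and that $\lambda_n=O(n^{1/2})$. Then (6) holds. The number $S$ may depend on $n$ in any way, provided the conditions hold uniformly over the models, as stated in Appendix A1.*

For fixed $S$ this is Theorem 2 of ZYZL, who raise the case of growing $S$ in their concluding section. Our statement allows, for instance, all $2^k-1$ nonempty subsets of the covariates. Yu, Zhang, and Liang (2024) allow growing $S$ for a cross-validation criterion under different assumptions.

## 4. Averaging After Model Screening

A screening step retains a nonempty, possibly data-dependent set of models. Let $\mathcal W^*$ consist of the weights in $\mathcal W$ supported on this set, and let $\widehat{\mathbf w}^*$ minimize $\mathcal G$ over $\mathcal W^*$. ZYZL require that a nearly optimal weight vector survive the screening.

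**Assumption 1.** There are $\mathbf w_n\in\mathcal W$ such that $P(\mathbf w_n\in\mathcal W^*)\to1$ and $\nu_n=\mathrm{KL}(\mathbf w_n)-\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)$ satisfies $\nu_n/\xi_n\to0$ in probability.

**Theorem 3** (ZYZL, Theorem 3, for fixed $S$). *Under Assumption 1 and the conditions of Theorem 2, $\mathrm{KL}(\widehat{\mathbf w}^*)/\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)\to1$ in probability.*

## 5. Extension to Mixed-Effects Models

Let $\boldsymbol\theta_0$ now be random. Given $\boldsymbol\theta_0$, the responses $y_{ij}$, $i=1,\ldots,m$, $j=1,\ldots,n_i$, are independent with densities of the form (1). Put $N=\sum_i n_i$, $n_*=\min_i n_i$, $\boldsymbol\mu=E(\mathbf y\mid\boldsymbol\theta_0)$, and $\boldsymbol\epsilon=\mathbf y-\boldsymbol\mu$, and define $L$ by (2).

There is a fixed number $S$ of candidate models of the form

$$\theta_{ij}=\mathbf x_{ij}^{\mathrm T}\boldsymbol\beta+\mathbf z_{ij}^{\mathrm T}\boldsymbol\alpha_i.$$

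The $s$th uses $p_s$ coordinates of $\mathbf x_{ij}$ and $d_{si}$ coordinates of $\mathbf z_{ij}$, and these dimensions are bounded. Its estimates $\widehat{\boldsymbol\beta}_{(s)}$ and $\widehat{\boldsymbol\alpha}_{(s),i}$ give the fit $\widehat{\boldsymbol\theta}_{(s)}$. ZYZL obtain them by penalized likelihood, but only their rates in Condition C.10 matter here. The values $\boldsymbol\beta^*_{(s)}$ and $\boldsymbol\alpha^*_{(s),i}$ that minimize $L$ within the model give $\boldsymbol\theta^*_{(s)}$, which is a function of $\boldsymbol\theta_0$.

In this setting, denote the two quantities in (3) by $\mathrm{cKL}(\mathbf w)$ and $\xi_N$. Let $\widetilde{\mathbf w}$ minimize (4) with $\pi_s=\varpi_0p_s+\sum_{i=1}^m\varpi_id_{si}$, where $\varpi_0,\ldots,\varpi_m$ are tuning parameters.

**Theorem 4.** *Let $S$ be fixed. Suppose that Conditions C.7–C.10 hold, that $\max_{0\le i\le m}|\varpi_i|=O(n_*^{1/2})$, and that $mN\xi_N^{-2}=o_p(1)$. Then $\mathrm{cKL}(\widetilde{\mathbf w})/\inf_{\mathbf w\in\mathcal W}\mathrm{cKL}(\mathbf w)\to1$ in probability as $n_*\to\infty$.*

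*Remark 3.* In place of $mN\xi_N^{-2}=o_p(1)$, Theorem 4 of ZYZL assumes their Condition C.11, namely $N^2n_*^{-1}\xi_N^{-2}=o_p(1)$. Since $mn_*\le N$, their theorem follows. Our condition is weaker when the average cluster size is of larger order than the smallest.

## 6. Concluding Remarks

All four optimality theorems of ZYZL follow from two relations that hold for every sample. The criterion equals the loss plus an affine function of the weights, and the loss is bounded below by another affine function. Probability enters only in bounding the coefficients.

Both relations rely on averaging on the canonical scale. We have also kept the requirement that the smallest limiting loss be large, which excludes a correctly specified candidate. Noncanonical links and correctly specified candidates need other arguments.

## Appendices

### A1. Assumptions

Norms are Euclidean, and $\bar\sigma^2=\max_i\mathrm{var}(\epsilon_i)$. The vector $\mathbf X^{\mathrm T}b'(\mathbf X\boldsymbol\beta)$ is the gradient that ZYZL write as $\partial B(\boldsymbol\beta)/\partial\boldsymbol\beta^{\mathrm T}$. The word "between" includes the endpoints. Since $b'$ is continuous, excluding them would not change the conditions.

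The conditions for Theorem 1 are as follows.

*Condition C.1.* $\|\mathbf X^{\mathrm T}\boldsymbol\mu\|=O(n)$ and $\|\mathbf X^{\mathrm T}\boldsymbol\epsilon\|=O_p(n^{1/2})$. Also, $\|\mathbf X^{\mathrm T}b'\{\mathbf X\widetilde{\boldsymbol\beta}(\mathbf w)\}\|=O_p(n)$ uniformly in $\mathbf w$, whenever $\widetilde{\boldsymbol\beta}(\mathbf w)$ lies between $\widehat{\boldsymbol\beta}(\mathbf w)$ and $\boldsymbol\beta^*(\mathbf w)$.

*Condition C.2.* $\bar\sigma^2\max_s\|\boldsymbol\theta^*_{(s)}\|^2=O(n)$.

*Condition C.3.* $n\xi_n^{-2}=o(1)$.

For Theorems 2 and 3, let $\mathbf X_{(s)}$ consist of the columns used by model $s$.

*Condition C.4.* There are constants $C_0,C_1>0$ with the following properties. First, $\bar\sigma^2\sum_i\|\mathbf X_i\|^2\le C_1kn$. Second, for each $\delta>0$ and all sufficiently large $n$, the smallest eigenvalue of

$$n^{-1}\mathbf X_{(s)}^{\mathrm T}\,\mathrm{diag}\{b''(\mathbf X_i^{\mathrm T}\boldsymbol\beta)\}\,\mathbf X_{(s)}$$

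is at least $C_0$ for every $s$ and every $\boldsymbol\beta$ in model $s$ with $\|\boldsymbol\beta-\boldsymbol\beta^*_{(s)}\|\le\delta(k/n)^{1/2}$.

*Condition C.5.* $\|\mathbf X^{\mathrm T}\boldsymbol\mu\|=O(k^{1/2}n)$, and the last bound of Condition C.1 holds with $O_p(k^{1/2}n)$ in place of $O_p(n)$.

*Condition C.6.* $k^2n\xi_n^{-2}=o(1)$.

For Theorem 4, let $\sigma_{ij}^2=\mathrm{var}(y_{ij}\mid\boldsymbol\theta_0)$.

*Condition C.7.* The entries of all $\mathbf x_{ij}$ and $\mathbf z_{ij}$ are uniformly bounded.

*Condition C.8.* $\sup_{\mathbf w}\|b'\{\widetilde{\boldsymbol\theta}(\mathbf w)\}\|^2=O_p(N)$ whenever $\widetilde{\boldsymbol\theta}(\mathbf w)$ lies between $\widehat{\boldsymbol\theta}(\mathbf w)$ and $\boldsymbol\theta^*(\mathbf w)$.

*Condition C.9.* The averages $N^{-1}\sum_{i,j}|\theta^*_{(s),ij}|^4$ (for every $s$), $N^{-1}\sum_{i,j}\mu_{ij}^2$, and $N^{-1}\sum_{i,j}\sigma_{ij}^4$ are almost surely dominated by random variables with bounded expectations.

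*Condition C.10.* For every $s$, both $N\,E\|\widehat{\boldsymbol\beta}_{(s)}-\boldsymbol\beta^*_{(s)}\|^2$ and $\max_i n_iE\|\widehat{\boldsymbol\alpha}_{(s),i}-\boldsymbol\alpha^*_{(s),i}\|^2$ are $O(1)$.

### A2. Proof of Theorem 1

Let $\boldsymbol\theta^\circ$ minimize $L$ over the convex hull of $\boldsymbol\theta^*_{(1)},\ldots,\boldsymbol\theta^*_{(S)}$, so that $L(\boldsymbol\theta^\circ)=\xi_n$. Let $\mathbf g=2\phi^{-1}\{b'(\boldsymbol\theta^\circ)-\boldsymbol\mu\}$ be the gradient of $L$ at this point. Define

$$a_s=\pi_s-2\phi^{-1}\boldsymbol\epsilon^{\mathrm T}\widehat{\boldsymbol\theta}_{(s)},\qquad r_s=\mathbf g^{\mathrm T}(\widehat{\boldsymbol\theta}_{(s)}-\boldsymbol\theta^*_{(s)}),$$

and put $A=\max_s|a_s|$ and $R=\max_s|r_s|$.

*The excess loss.* Since $\mathbf y=\boldsymbol\mu+\boldsymbol\epsilon$, the criterion $\mathcal G(\mathbf w)$ equals $\mathrm{KL}(\mathbf w)+\sum_sw_sa_s$ plus a term free of $\mathbf w$. Hence, for $\mathbf v,\mathbf w\in\mathcal W$,

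$$\mathcal G(\mathbf v)\le\mathcal G(\mathbf w)\quad\text{implies}\quad\mathrm{KL}(\mathbf v)\le\mathrm{KL}(\mathbf w)+2A.\tag{A.1}$$

*The smallest loss.* On the segment from $\boldsymbol\theta^\circ$ to $\boldsymbol\theta^*_{(s)}$, the function $L$ is smallest at $\boldsymbol\theta^\circ$, so $\mathbf g^{\mathrm T}(\boldsymbol\theta^*_{(s)}-\boldsymbol\theta^\circ)\ge0$. A convex function lies above its tangent hyperplane, so for every $\mathbf w\in\mathcal W$,

$$\mathrm{KL}(\mathbf w)\ge\xi_n+\sum_sw_s\,\mathbf g^{\mathrm T}(\widehat{\boldsymbol\theta}_{(s)}-\boldsymbol\theta^\circ)\ge\xi_n+\sum_sw_sr_s\ge\xi_n-R.\tag{A.2}$$

By (A.1) with $\mathbf v=\widehat{\mathbf w}$ and (A.2),

$$1\le\frac{\mathrm{KL}(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)}\le1+\frac{2A}{\xi_n-R}\qquad\text{whenever }R<\xi_n.\tag{A.3}$$

*The two scalars.* With $\mathbf h_s=\widehat{\boldsymbol\beta}_{(s)}-\boldsymbol\beta^*_{(s)}$, the Cauchy–Schwarz inequality gives

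$$|a_s|\le|\lambda_n|k+2\phi^{-1}\left(|\boldsymbol\epsilon^{\mathrm T}\boldsymbol\theta^*_{(s)}|+\|\mathbf X^{\mathrm T}\boldsymbol\epsilon\|\,\|\mathbf h_s\|\right),\qquad|r_s|\le\|\mathbf X^{\mathrm T}\mathbf g\|\,\|\mathbf h_s\|.\tag{A.4}$$

Here $\|\mathbf h_s\|=O_p(n^{-1/2})$ by (5), and $E(\boldsymbol\epsilon^{\mathrm T}\boldsymbol\theta^*_{(s)})^2\le\bar\sigma^2\|\boldsymbol\theta^*_{(s)}\|^2=O(n)$ by Condition C.2. Condition C.1 gives $\|\mathbf X^{\mathrm T}\boldsymbol\epsilon\|=O_p(n^{1/2})$. It also gives $\|\mathbf X^{\mathrm T}\mathbf g\|=O(n)$, because $\boldsymbol\theta^\circ=\mathbf X\boldsymbol\beta^*(\mathbf w)$ for some nonrandom $\mathbf w$. As $k$ and $S$ are fixed, $A+R=O_p(n^{1/2})$, which is $o_p(\xi_n)$ by Condition C.3. Now (A.3) gives (6). ∎

The derivation of (A.1)–(A.3) is valid for every sample, every $S$, any penalties $\pi_s$, and any vectors $\widehat{\boldsymbol\theta}_{(s)}$ and $\boldsymbol\theta^*_{(s)}$ in the parameter space. We use it in this generality below.

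### A3. Proof of Theorem 2

We first bound all the $\mathbf h_s$ at once by the classical convexity argument for locating a maximum likelihood estimator (see, e.g., Fahrmeir and Kaufmann 1985). Within model $s$, the estimator $\widehat{\boldsymbol\beta}_{(s)}$ minimizes the convex function $\ell(\boldsymbol\beta)=B(\mathbf X\boldsymbol\beta)-\mathbf y^{\mathrm T}\mathbf X\boldsymbol\beta$. The quasi-true value satisfies $\mathbf X_{(s)}^{\mathrm T}\{b'(\boldsymbol\theta^*_{(s)})-\boldsymbol\mu\}=\mathbf 0$.

Fix $\delta>0$ and put $\rho=\delta(k/n)^{1/2}$. For large $n$, Taylor's theorem and Condition C.4 give

$$\ell(\boldsymbol\beta^*_{(s)}+\mathbf h)-\ell(\boldsymbol\beta^*_{(s)})\ge-\rho\|\mathbf X^{\mathrm T}\boldsymbol\epsilon\|+C_0n\rho^2/2$$

for every $s$ and every $\mathbf h$ of norm $\rho$ supported on model $s$. The right side is positive on the event $\{\|\mathbf X^{\mathrm T}\boldsymbol\epsilon\|<C_0\delta(kn)^{1/2}/2\}$, which does not depend on $s$. On this event $\|\mathbf h_s\|<\rho$ for all $s$, because by convexity $\ell\le\ell(\boldsymbol\beta^*_{(s)})$ along the whole segment from $\boldsymbol\beta^*_{(s)}$ to $\widehat{\boldsymbol\beta}_{(s)}$.

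Condition C.4 also gives $E\|\mathbf X^{\mathrm T}\boldsymbol\epsilon\|^2\le C_1kn$, so the event has probability at least $1-4C_1/(C_0\delta)^2$. Thus

$$\|\mathbf X^{\mathrm T}\boldsymbol\epsilon\|=O_p\{(kn)^{1/2}\},\qquad\max_s\|\mathbf h_s\|=O_p\{(k/n)^{1/2}\}.$$

Next let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf X$. This space contains every $\boldsymbol\theta^*_{(s)}$, so by Condition C.2,

$$E\max_s(\boldsymbol\epsilon^{\mathrm T}\boldsymbol\theta^*_{(s)})^2\le E\|\mathbf P\boldsymbol\epsilon\|^2\max_s\|\boldsymbol\theta^*_{(s)}\|^2\le k\bar\sigma^2\max_s\|\boldsymbol\theta^*_{(s)}\|^2=O(kn).$$

Finally, $\|\mathbf X^{\mathrm T}\mathbf g\|=O(k^{1/2}n)$ by Condition C.5. None of these bounds involves $S$. Substituting them in (A.4) gives $A+R=O_p(kn^{1/2})$, which is $o_p(\xi_n)$ by Condition C.6. Now (A.3) gives (6). ∎

### A4. Proof of Theorem 3

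With probability tending to one, $\mathbf w_n\in\mathcal W^*$ and $R<\xi_n$. In that case $\mathcal G(\widehat{\mathbf w}^*)\le\mathcal G(\mathbf w_n)$, so (A.1) and (A.2) give

$$1\le\frac{\mathrm{KL}(\widehat{\mathbf w}^*)}{\inf_{\mathbf w\in\mathcal W}\mathrm{KL}(\mathbf w)}\le1+\frac{\nu_n+2A}{\xi_n-R}.$$

The last fraction is $o_p(1)$ by Assumption 1 and Appendix A3. ∎

### A5. Proof of Theorem 4

Inequality (A.3) holds with $\mathrm{cKL}$, $\widetilde{\mathbf w}$, and $\xi_N$ in place of $\mathrm{KL}$, $\widehat{\mathbf w}$, and $\xi_n$. It therefore suffices to show that $A+R=O_p\{(mN)^{1/2}\}$. With $\mathbf u_s=\widehat{\boldsymbol\theta}_{(s)}-\boldsymbol\theta^*_{(s)}$,

$$|a_s|\le|\pi_s|+2\phi^{-1}\left(|\boldsymbol\epsilon^{\mathrm T}\boldsymbol\theta^*_{(s)}|+\|\boldsymbol\epsilon\|\,\|\mathbf u_s\|\right),\qquad|r_s|\le\|\mathbf g\|\,\|\mathbf u_s\|.\tag{A.5}$$

The dimensions are bounded, so Conditions C.7 and C.10 give, for some constant $C$,

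$$E\|\mathbf u_s\|^2\le C\left\{N\,E\|\widehat{\boldsymbol\beta}_{(s)}-\boldsymbol\beta^*_{(s)}\|^2+\sum_{i=1}^mn_iE\|\widehat{\boldsymbol\alpha}_{(s),i}-\boldsymbol\alpha^*_{(s),i}\|^2\right\}=O(m).$$

Conditions C.8 and C.9 give $\|\mathbf g\|=O_p(N^{1/2})$. Conditioning on $\boldsymbol\theta_0$, and using $2xy\le x^2+y^2$ with Condition C.9, we obtain

$$E\|\boldsymbol\epsilon\|^2=E\sum_{i,j}\sigma_{ij}^2=O(N),\qquad E(\boldsymbol\epsilon^{\mathrm T}\boldsymbol\theta^*_{(s)})^2=E\sum_{i,j}\sigma_{ij}^2|\theta^*_{(s),ij}|^2=O(N).$$

Lastly, $|\pi_s|=O(mn_*^{1/2})=O\{(mN)^{1/2}\}$ because $mn_*\le N$. Every term in (A.5) is therefore $O_p\{(mN)^{1/2}\}$. Since $S$ is fixed, so is $A+R$. ∎
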